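\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{Information-Theoretic Analysis of Accumulated Excess Risk:
A Causal Sauer--Shelah Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Sauer--Shelah lemma, the labels that a class of VC-dimension $D$ puts
on $n$ known inputs can be described with $D\log(en/D)$ nats. A learner has
to predict each label before the later inputs arrive, and it does not know
their distribution. The best general bound for this causal problem has been
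of order $D\log^2 n$. In this paper, it is proved that causality costs only a
constant factor over the Sauer--Shelah bound. We give an explicit predictor
whose log-loss on exchangeable inputs is at most
$10D\log(en/D)+2\log(1/\delta)$ with probability $1-\delta$, simultaneously
for all hypotheses. This closes the gap left by Wu, Heidari, Grama and
Szpankowski for stochastic sequential covers. It also gives regret of the
optimal order for classes of finite pseudo-dimension, under log-loss with
exchangeable data and under squared loss with arbitrary labels. Finally, we
settle the conjecture of Hafez-Kolahi, Moniri and Kasaei that a test label
carries $O(D/n)$ information about the data distribution. The conjecture
fails by exactly a logarithmic factor, already for intervals. However, it
holds on logarithmic average over the sample size, uniformly over all priors.
\end{abstract}

\begin{IEEEkeywords}
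excess risk, universal prediction, side information, VC-dimension,
sequential covering, conditional mutual information.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ basic} goal of the information-theoretic study of learning
is to measure how much a learner still has to find out about the world after
$n$ examples. In the Bayesian setting, the measure is $I(W;Y|X,Z^n)$, the
information that a test label carries about the data distribution $W$. It
equals the minimum excess risk under log-loss and bounds it under many other
losses \cite{XR}. Hafez-Kolahi, Moniri and Kasaei \cite{HMK} carried these
bounds over to the minimax setting. For realizable classification with
VC-dimension $D$ they obtained the rate $D\log n/n$, and they conjectured that
the information is in fact $O(D/n)$.

The same logarithm is the obstacle in a problem of universal prediction.
Suppose that the inputs are i.i.d.\ from an unknown distribution and that the
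labels must be compressed one at a time. If all $n$ inputs were known in
advance, $D\log(en/D)$ nats would be enough, by the Sauer--Shelah lemma
\cite{Sauer,Shelah}. Without this knowledge, the available methods pay about
$D\log t/t$ in round $t$, and $D\log^2 n$ in total. Whether a single logarithm
is enough for every VC class was left open in \cite{WHGS}.

In this paper, both questions are answered. We first show that the conjecture
is false: at any given sample size, the world can force the rate
$D\log(en/D)/n$. Thus no improvement of the bound for a single round can
answer the second question. Our main result is that the answer is
nevertheless positive. One predictor, which knows neither the distribution nor
the horizon, describes the labels of \emph{every} hypothesis with
$O(D\log(en/D))$ nats. In particular, the world cannot force the logarithm at
all sample sizes at once, and the conjecture of \cite{HMK} is true on average.

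The predictor discards a random half of the past labels, keeps the
corresponding inputs, and weighs equally all labelings that remain possible.
Its analysis rests on an exact balance equation. The loss can be large in a
single round, but it is paid out of uncertainty that was created earlier, and
uncertainty is created at the rate $O(D/t)$.

We then apply the result outside realizable classification. The applications
are i) log-loss for models of finite pseudo-dimension, with no smoothness or
boundedness assumption, ii) squared loss and other exp-concave losses with
arbitrary labels, and iii) an averaged form of a conjecture of Steinke and
Zakynthinou \cite{SZopen}. All proofs are collected in the appendix.

\section{Notations and preliminaries}
We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$ and $z_i=(x_i,y_i)$.
Random variables are capitalized and logarithms are natural. A random sequence
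is \emph{exchangeable} if permuting it does not change its law. Examples are
an i.i.d.\ sequence and a fixed list presented in a uniformly random order.

Let $\cH$ be a nonempty class of functions from $\cX$ to $\{0,1\}$. Its trace
on $x^n$ is $\cH|_{x^n}=\{(h(x_1),\dots,h(x_n)):h\in\cH\}$. We assume that the
trace is a measurable function of $x^n$, as is the case for a countable class
of measurable functions, and that the infima over function classes below are
measurable. Unless stated otherwise, the VC-dimension of $\cH$ is at most $D$,
and $n\ge D\ge1$. Put
\begin{equation*}
L_n=D\log(en/D).
\end{equation*}
The Sauer--Shelah lemma gives $\big|\cH|_{x^n}\big|\le e^{L_n}$.

A learning algorithm $A$ maps a training set $z^t$ of any size and a test
input $x$ to a prediction in $[0,1]$. The log-loss is
$\ell(a,y)=-y\log a-(1-y)\log(1-a)$. When $Z_1,\dots,Z_t,(X,Y)$ are i.i.d.\
from $w$, the excess risk under this loss is
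\begin{equation*}
e_t(A,w)=\EX\ell(A(Z^t,X),Y)-\inf_f\EX\ell(f(X),Y),
\end{equation*}
where $f$ ranges over all measurable functions. The realizable family
$\cW(\cH)$ consists of the pairs $w=(P_X,h)$, with $X\sim P_X$, $h\in\cH$ and
$Y=h(X)$. A prior $P_W$ may couple $P_X$ and $h$ in any way. Define
\begin{equation*}
\iota_t=I(W;Y|X,Z^t)=H(Y|X,Z^t)-H(Y|X,W).
\end{equation*}
This sequence is nonincreasing. Since the posterior probability of the label
minimizes the expected log-loss, every algorithm satisfies
\begin{equation}\label{eq:bayes}
\iota_t\le\EX_W\, e_t(A,W).
\end{equation}
In the chain rule for $I(W;Y^n|X^n)$, the $t$-th term is
$H(Y_t|X^n,Y^{t-1})-H(Y|X,W)$. It lies between $\iota_{n-1}$ and
$\iota_{t-1}$, because conditioning reduces entropy. Hence
\begin{equation}\label{eq:chain}
n\,\iota_n\le I(W;Y^n|X^n)\le\sum_{t=0}^{n-1}\iota_t .
\end{equation}
For a prior on $\cW(\cH)$, the middle term is at most $L_n$.

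\section{The sample size as a move in the game}
In the game of excess risk studied in \cite{HMK}, a designer chooses an
algorithm and the world chooses a distribution. There is a third move, the
choice of $n$, and in the usual formulation it is made first. We begin with
this order of play.

\subsection{When the world knows the sample size}
By \eqref{eq:chain}, $\iota_n\le L_n/n$. The conjecture of \cite{HMK} is that
$\iota_n=O(D/n)$.\footnote{The conjecture is printed there with
$I(W;Y^n|X^n)$ in place of $\iota_n$. The discussion that follows it shows
that $\iota_n$ is meant.} The next theorem determines when a rate $1/n$ holds.
The \emph{star number} $\mathfrak s$ of $\cH$ \cite{HY} is the supremum of all
$m$ for which some trace on $m$ inputs contains a vector together with all its
$m$ Hamming neighbors.

\begin{theorem}\label{thm:fixed}
(a) For every $D$ there is a class $\cH_D$ of VC-dimension $D$ such that, for
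all $n\ge D$,
\begin{equation*}
\frac{L_n}{12n}\le\sup_{P_W}\iota_n\le\frac{L_n}{n}.
\end{equation*}

(b) For the same class, there is a single prior with $\iota_n\ge L_n/(32n)$
for infinitely many $n$.

(c) Let $\cH$ be any class. If $\mathfrak s<\infty$, then
$\sup_{P_W}\iota_n\le\mathfrak s\log2/(n+1)$. If $\mathfrak s=\infty$, then
$\sup_{P_W}\iota_n\ge3\log(6n)/(32n)$.
\end{theorem}

Intervals on the line and half-planes have infinite star number, so the
conjecture fails for both. The reason is simple. If one of many rare inputs
has an unusual label, then predicting the usual label causes only one mistake,
but this mistake costs the logarithm of the number of candidates. Part (b)
shows that fixing the prior and letting $n$ grow does not remove the logarithm
either.

\subsection{When the world moves before the sample size}
Now let the world commit to one distribution, and charge the designer for all
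sample sizes below $n$. The value of this game is the minimax redundancy
\begin{equation*}
\cR_n(\cH)=\inf_A\sup_{w\in\cW(\cH)}\sum_{t=0}^{n-1}e_t(A,w).
\end{equation*}
Adding the worst cases of Theorem~\ref{thm:fixed} gives the order
$D\log^2(en/D)$. One would like to replace this sum by the capacity bound
$I(W;Y^n|X^n)\le L_n$, as in universal prediction without side information
\cite{MF}. But the second inequality in \eqref{eq:chain} points the wrong way.
When $P_X$ is unknown, later inputs can reveal earlier labels. The capacity
does not count these labels, although the learner has already paid for them.

\section{The information-theoretic view on accumulated excess risk}

\subsection{A history on prediction with VC classes}
Haussler, Kearns and Schapire \cite{HKS} bounded the accumulated information
by $L_n$ when the target is independent of the inputs. In that case the second
inequality in \eqref{eq:chain} is an equality. For an unknown input
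distribution, the one-inclusion algorithm \cite{HLW} makes $O(L_n)$ mistakes
in expectation. It does not say how confident a prediction should be, and the
standard conversion to log-loss charges $\log n$ for each mistake.

Lazaric and Munos \cite{LM} studied i.i.d.\ inputs with adversarial labels and
obtained regret of order $\sqrt{Dn\log n}$ for classification. For log-loss,
Bhatt and Kim \cite{BK} considered labels whose bias depends on the value of a
hypothesis from a VC class. Their general bound is logarithmic when the input
distribution is known, and of order $\sqrt n$, up to logarithms, when it is
not. Bilodeau, Foster and Roy \cite{BFR} made the latter bound polylogarithmic
by adding risk bounds over the rounds.

The closest work to ours is that of Wu, Heidari, Grama and Szpankowski
\cite{WHGS}. They combined the one-inclusion algorithm with the expert
construction of \cite{BPS}. As a result, $e^{O(D\log^2n)}$ causal experts
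reproduce every hypothesis on i.i.d.\ inputs, with high probability. They
reduced the exponent to a single logarithm under additional assumptions, such
as a finite star number or a finite Star--Littlestone dimension, and left the
general case open.

\subsection{A causal Sauer--Shelah lemma}
Given a history $z^{t-1}$, a new input $x_t$ and a set $S\subseteq[t-1]$, let
\begin{equation*}
V_S=\{b\in\cH|_{x^t}: b_i=y_i\text{ for all }i\in S\}.
\end{equation*}
Our predictor is
\begin{equation}\label{eq:q}
q(y|z^{t-1},x_t)=\frac1{2^{t-1}}\sum_{S\subseteq[t-1]}
\frac{|\{b\in V_S:b_t=y\}|}{|V_S|},
\end{equation}
where the ratio is taken to be $1/2$ if $V_S$ is empty. Each ratio is a
posterior probability under the uniform prior on the current trace. Such
priors are familiar from transductive PAC-Bayesian bounds \cite{Catoni}, and
the average over $S$ is a form of bagging \cite{Breiman}. Discarding labels is
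essential. With $S=[t-1]$, the rule would lose $\log2$ in every round on the
class of sets of size at most one, when the inputs are distinct and all labels
are zero.

The predictor defines the causal probability assignment
\begin{equation*}
Q(y^n\|x^n)=\prod_{t=1}^nq(y_t|z^{t-1},x_t).
\end{equation*}
The code length of a hypothesis, and the largest code length, are
\begin{align*}
\Lambda(h;x^n)&=-\log Q\big((h(x_t))_{t\le n}\,\big\|\,x^n\big),\\
\Lambda^*(x^n)&=\max_{h\in\cH}\Lambda(h;x^n).
\end{align*}
The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\cH$ have VC-dimension at most $D$, and let $X^n$ be exchangeable. Then
$\EX\Lambda(h;X^n)\le6L_n$ for every $h\in\cH$, and
\begin{equation}\label{eq:mgf}
\EX\exp\big(\tfrac12\Lambda^*(X^n)\big)\le\Big(\frac{en}{D}\Big)^{5D}.
\end{equation}
In particular, $\EX\Lambda^*(X^n)\le10L_n$, and with probability at least
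$1-\delta$,
\begin{equation*}
\Lambda^*(X^n)\le10L_n+2\log(1/\delta).
\end{equation*}
\end{theorem}

For any probability assignment, even one that sees all the inputs in advance,
the largest code length is at least $\log\big|\cH|_{x^n}\big|$. The theorem is
therefore optimal up to the constant.

To see the idea of the proof, view the average of $\log|V_S|$ as a stock of
uncertainty. A new input raises the stock, since some labelings can be
extended in two ways. Its label lowers the stock by at least half of the
log-loss. The stock is never negative, so the total loss is at most twice the
total rise. Unlike the loss, the rise is bounded by $\log2$, and its mean is
$O(D/t)$ in every round.

\subsection{Upper bounds on accumulated information}
We can now solve the game in which the world moves before the sample size.

\begin{theorem}\label{thm:info}
(a) If $\cH$ has VC-dimension at most $D$, then every prior on $\cW(\cH)$
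satisfies
\begin{equation*}
\sum_{t=0}^{n-1}I(W;Y|X,Z^t)\le\cR_n(\cH)\le6L_n .
\end{equation*}
Moreover, $\cR_n(\cH_D)\ge L_n/12$.

(b) For every such prior and every $K>0$,
\begin{equation*}
\sum_{t\in[n]:\ \iota_t>KD/t}\frac1t\le\frac6K\log\frac{en}{D}.
\end{equation*}

(c) For an arbitrary class, $\cR_n(\cH)$ is bounded if $\cH$ is finite, is
$\Theta(\log n)$ if $\cH$ is infinite with finite VC-dimension, and is
$\Theta(n)$ otherwise.
\end{theorem}

Part (b) is the form in which the conjecture of \cite{HMK} is true. The sample
sizes at which $\iota_t>KD/t$ have upper logarithmic density at most $6/K$. By
Theorem~\ref{thm:fixed}(b), there can be infinitely many of them for every
$K$. Part (c) shows that no class has redundancy of order $\log^2n$.

\subsection{Sequential covers}
A \emph{causal expert} is a function $g$ that assigns a label $g(x^t)$ to each
finite sequence of inputs. The next theorem answers the question left open in
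\cite{WHGS}.

\begin{theorem}\label{thm:cover}
Let $\cH$ have VC-dimension at most $D$ and let $\delta\in(0,1)$. There is a
set of at most $\lceil(en/D)^{10D}\delta^{-2}\rceil$ causal experts with the
following property. For every exchangeable $X^n$, with probability at least
$1-\delta$, each $h\in\cH$ has an expert $g$ in the set with $g(X^t)=h(X_t)$
for all $t\le n$.
\end{theorem}

The experts do not depend on the distribution. Hence a guarantee that holds
for $M$ experts on every sequence carries over to VC classes on exchangeable
inputs, with $\log M=O(L_n+\log(1/\delta))$.

\section{Designing algorithms for other learning problems}
Let $\cF$ be a class of functions from $\cX$ to $[0,1]$. Its
\emph{pseudo-dimension} is the VC-dimension of the functions
\begin{equation*}
h_f(x,u)=\mathbf 1\{u<f(x)\},\qquad f\in\cF,
\end{equation*}
on $\cX\times(0,1)$. The algorithms for $\cF$ are obtained by running
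\eqref{eq:q} on this binary class and integrating out uniformly distributed
thresholds $u_t$.

\subsection{Log-loss with noisy labels}

\begin{theorem}\label{thm:log}
Let $\cF$ have pseudo-dimension at most $D$, and let $\ell$ be the log-loss.
There is an algorithm $A$ such that, for all $n\ge D$ and every exchangeable
sequence $Z^n$ with binary labels,
\begin{equation*}
\EX\sum_{t=1}^n\ell(A(Z^{t-1},X_t),Y_t)
\le\EX\inf_{f\in\cF}\sum_{t=1}^n\ell(f(X_t),Y_t)+6L_n .
\end{equation*}
In particular, $\sum_{t<n}\iota_t\le6L_n$ for every prior on distributions
whose regression function belongs to $\cF$.
\end{theorem}

The probabilities may be arbitrarily close to $0$ or $1$, and the model may be
misspecified. For example, logistic regression in $\mathbb R^d$ has regret at
most $6d\log(en/d)$, with no bound on the inputs or on the parameter. The rates
for smooth models in \cite{HMK} come from the expansion of Clarke and Barron
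\cite{CB}, which is not uniform in the prior. Theorem~\ref{thm:log} gives the
same logarithmic growth for finite $n$, uniformly in the prior and without
smoothness, at the price of a larger constant.

\subsection{Arbitrary labels}
Since \eqref{eq:mgf} controls all hypotheses at once, the labels may be chosen
by an adversary who has seen all the inputs. For a loss $\ell$ and predictions
$\hat y_t=A(z^{t-1},x_t)$, define, as in \cite{WHGS},
\begin{equation*}
\Reg(x^n)=\sup_{y^n}\sup_{f\in\cF}\sum_{t=1}^n
\big[\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\big].
\end{equation*}

\begin{theorem}\label{thm:adv}
In each of the following cases, one deterministic algorithm satisfies the
bound for all $n\ge D$ and all exchangeable $X^n$.

(a) Consider the log-loss and the model of \cite{BK}, in which $\cF$ consists
of the functions $x\mapsto\theta_{h(x)}$ with $h\in\cH$ and
$\theta_0,\theta_1\in[0,1]$. Then
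\begin{equation*}
\EX\Reg(X^n)\le10L_n+2\log(n+1).
\end{equation*}

(b) Let $\cF$ have pseudo-dimension at most $D$. Assume that, for every label
$y$, the function $\ell(\cdot,y)$ is $G$-Lipschitz and
$e^{-\eta\ell(\cdot,y)}$ is concave on $[0,1]$, where $\eta>0$. Then
\begin{equation*}
\EX\Reg(X^n)\le10\,(G+1/\eta)\,L_n .
\end{equation*}
Both bounds hold for $\Reg(X^n)$ itself, with probability at least $1-\delta$,
when $10L_n$ is replaced by $10L_n+2\log(1/\delta)$.
\end{theorem}

For squared loss with labels in $[0,1]$, we may take $G=2$ and $\eta=1/2$, and
the bound is $40L_n$. Rakhlin, Sridharan and Tsybakov \cite[Theorem 6]{RST}
gave a class of pseudo-dimension at most $D$ whose minimax risk at each sample
size $n$ is at least a constant times $L_n/n$. This has two consequences. The
order of our bound is optimal, since the average of the $n$ predictors has
excess risk at most $\EX\Reg(X^n)/n$. Also, the bound cannot be reached by
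adding minimax risks over the rounds.

\subsection{Conditional mutual information of posterior sampling}
Let $\tilde Z$ be a $t\times2$ array of i.i.d.\ examples, and let uniform bits
$\sigma\in\{0,1\}^t$ select one example from each row. If $\hat h_t$ is learned
from the selected examples, its conditional mutual information \cite{SZ} is
$\CMI_t=I(\hat h_t;\sigma|\tilde Z)$. Steinke and Zakynthinou \cite{SZopen}
conjectured that every VC class has a proper learner with $\CMI_t=O(D)$ and
training error $O(D/t)$ on realizable data. This is false when the world knows
$t$ \cite{HDMR}. Hanneke and Wang \cite{HW} recently obtained $O(D)$ for an
improper learner and for the evaluated version of this quantity, which counts
only the losses on $\tilde Z$.

The same change in the order of play helps here. Let $\cH$ be countable, with a
fixed enumeration. Given $z^t$, draw $S\subseteq[t]$ uniformly, draw a uniform
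element of $\cH|_{x^t}$ that agrees with the labels on $S$, and let $\hat h_t$
be the first hypothesis with that trace. Let $\hat R_t$ be its training error
under the zero-one loss.

\begin{theorem}\label{thm:cmi}
For every distribution in $\cW(\cH)$, this proper learner satisfies
\begin{equation*}
\sum_{t=1}^n\frac{\CMI_t}{t}\le8L_n,\qquad\sum_{t=1}^n\EX\hat R_t\le3L_n .
\end{equation*}
\end{theorem}

Hence $\CMI_t\le KD$ and $\EX\hat R_t\le KD/t$ hold together outside a set of
sample sizes of upper logarithmic density at most $11/K$.

\section{A discussion about generality of theorems}
The theorems trade assumptions on the labels against assumptions on the loss.
We list what is needed and what is not proved.

\textbf{(1)} The upper bounds of order $L_n$ need randomness in the order of
the inputs. For thresholds, an adversary who orders the inputs by bisection
forces a loss of $n\log2$. Independence is not needed in
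Theorems~\ref{thm:main}, \ref{thm:cover}, \ref{thm:log} and \ref{thm:adv}.

\textbf{(2)} Theorem~\ref{thm:log} allows an unbounded loss but needs
exchangeable labels. Theorem~\ref{thm:adv}(b) allows arbitrary labels but needs
a Lipschitz loss. After an affine change of scale, it covers log-loss for
models bounded away from $0$ and $1$. We do not prove the bound $O(L_n)$ for
log-loss with arbitrary labels and a general model that approaches $0$ or $1$.

\textbf{(3)} Theorem~\ref{thm:cmi} concerns realizable distributions and an
average over $t$. It does not decide whether an improper learner can have
$\CMI_t=O(D)$ at every $t$.

\section{Conclusion and future work}
In this paper, the information that labels carry about an unknown distribution
was studied for VC classes. At a single sample size its worst-case order is
$D\log(en/D)/n$, which refutes the conjectured rate $D/n$. Its sum over all
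sample sizes up to $n$ is nevertheless $O(D\log(en/D))$. This was derived from
a causal form of the Sauer--Shelah lemma, which also gave sequential covers of
polynomial size and regret bounds of the optimal order.

Besides the questions of the previous section, two problems remain. The first
is to find the best constant in Theorem~\ref{thm:main}. The second is
computational. The predictor \eqref{eq:q} counts labelings, and it would be
useful to know whether a few calls to an empirical risk minimizer in each round
can achieve the same code length.

\appendix

The proof of the main theorem uses the following bound on the one-inclusion
graph, due to Haussler, Littlestone and Warmuth \cite{HLW}. Applying it after
conditioning on a random set of coordinates is also a step in Haussler's
packing theorem \cite{Haussler}.

\begin{lemma}[\cite{HLW}]\label{lem:oig}
Let $I$ be finite and let $V\subseteq\{0,1\}^I$ have VC-dimension at most $D$.
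Then at most $D|V|$ unordered pairs of elements of $V$ differ in exactly one
coordinate.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:fixed}}
All three lower bounds follow from one lemma.

\begin{lemma}\label{lem:needle}
Fix a discrete distribution $P_X$, a function $h_0$, and integers $d\ge1$ and
$b\ge2$. For $r\in[d]$ and $k\in[b]$, let $B_{r,k}$ be pairwise disjoint sets of
probability at most $2p$, and let $a_{r,k}\in B_{r,k}$ have probability $p$.
Let the target $h$ be a function of independent variables $J_1,\dots,J_d,R$,
where each $J_r$ is uniform on $[b]$. Assume that, on the support of $P_X$ and
for every $r$,
\begin{itemize}
\item $h=h_0$ on $B_{r,k}$ for all $k\ne J_r$,
\item $h(a_{r,J_r})\ne h_0(a_{r,J_r})$,
\item outside $\bigcup_kB_{r,k}$, the target does not depend on $J_r$.
\end{itemize}
If $np\le1/8$, then $\iota_n\ge\frac34\,dp\log(3b/4)$.
\end{lemma}

\begin{proof}
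The test input is independent of $(h,Z^n)$, so
\begin{equation*}
\iota_n=H(Y|X,Z^n)\ge p\sum_{r,k}H(h(a_{r,k})|Z^n).
\end{equation*}
Fix $r$. Let $K$ be the set of $k$ for which $B_{r,k}$ contains no training
input. Then $\EX|K|\ge b(1-2np)\ge3b/4$. Let $T$ consist of $X^n$, $R$, the
variables $J_s$ with $s\ne r$, and the indicator of the event $\{J_r\in K\}$.
Given $X^n$, this event has probability $|K|/b$. On this event, $Z^n$ is a
function of $T$, and $J_r$ is uniform on $K$ given $T$. Each of the $|K|$
labels $h(a_{r,k})$ with $k\in K$ then has conditional entropy at least
$\log|K|/|K|$. Therefore
\begin{equation*}
\sum_kH(h(a_{r,k})|Z^n,T)\ge\frac{\EX[|K|\log|K|]}{b}
\ge\frac34\log\frac{3b}4 ,
\end{equation*}
where the last step uses that $m\log m$ is convex, and increasing for $m\ge1$.
Removing $T$ from the conditioning does not decrease the left side. Summing
over $r$ proves the lemma.
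\end{proof}

We are now ready to prove the theorem.

\begin{proof}
Let $b_j=2^{2^j}$. Consider the tree whose nodes at level $j\ge1$ are the
elements of $[b_1]\times\dots\times[b_j]$. Each infinite path defines the
hypothesis that labels its own nodes by $1$. This class has VC-dimension one.
Indeed, two incomparable nodes cannot both have label $1$, and a node with
label $1$ cannot have an ancestor with label $0$. Let $\cH_D$ be the product of
$D$ such classes on disjoint copies of the tree. Its VC-dimension is $D$.

\noindent\textbf{(a)} The upper bound follows from \eqref{eq:chain}. For the
lower bound, let $b=\lceil8n/D\rceil\le9n/D$. Choose $b$ siblings in each copy,
and let $P_X$ be uniform on these $Db$ nodes. In each copy, independently, let
the path pass through a uniformly chosen one of them. Apply
Lemma~\ref{lem:needle} with $d=D$, $h_0=0$, singleton sets and $p=1/(Db)$. It
gives
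\begin{equation*}
\iota_n\ge\frac3{4b}\log\frac{3b}4\ge\frac D{12n}\log\frac{6n}D
\ge\frac{L_n}{12n}.
\end{equation*}

\noindent\textbf{(b)} Let $M_j=b_1\cdots b_j=b_j^2/4$. Give each node at level
$j$, in each copy, the probability $p_j=2^{-j}/(DM_j)$. These probabilities add
up to one. The subtree of a node at level $j$, including that node, has
probability $2p_j$. Choose all coordinates of the $D$ paths independently and
uniformly.

Let $n_j=1/(8p_j)=D2^{j-5}b_j^2$, which is an integer. Condition on the first
$j-1$ coordinates of all paths. This does not increase $H(Y|X,Z^{n_j})$. In
copy $r$, let $a_{r,k}$ be the $b_j$ possible nodes of the path at level $j$,
and let $B_{r,k}$ be their subtrees. Lemma~\ref{lem:needle} applies, with $J_r$
the $j$-th coordinate of path $r$ and $R$ all later coordinates. Since
$2^j\le b_j$, we have $en_j/D\le(3b_j/4)^3$. Hence
\begin{equation*}
\iota_{n_j}\ge\frac{3D}{32n_j}\log\frac{3b_j}4\ge\frac{L_{n_j}}{32n_j}.
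\end{equation*}

\noindent\textbf{(c)} Suppose that $\mathfrak s=\infty$. Take $b=8n$ inputs
whose trace contains a vector $h_0$ and all its neighbors. Let $P_X$ be uniform
on these inputs, and let the target realize a uniformly chosen neighbor.
Lemma~\ref{lem:needle} with $d=1$ and $p=1/b$ gives the stated bound.

Suppose that $\mathfrak s<\infty$. Among any $n+1$ examples labeled by a
hypothesis, at most $\mathfrak s$ have a label that can be flipped on its own
without leaving the trace. By exchangeability, the probability that $Z^n$ and
$X$ do not determine $Y$ is at most $\mathfrak s/(n+1)$. Thus
$H(Y|X,Z^n)\le\mathfrak s\log2/(n+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix a list $x_1,\dots,x_n$, in which repetitions are allowed, and a hypothesis
$h\in\cH$. For $S\subseteq I\subseteq[n]$, let
\begin{equation*}
V(I,S)=\{(g(x_i))_{i\in I}:g\in\cH,\ g(x_i)=h(x_i)\ \forall i\in S\},
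\end{equation*}
and let $N(I,S)=|V(I,S)|$. Taking $g=h$ shows that $N(I,S)\ge1$. Below,
$\EX_{S\subseteq I}$ is the uniform average over the subsets of $I$, and we
write $I-i$ for $I\setminus\{i\}$ and $S+i$ for $S\cup\{i\}$. Define
\begin{align*}
\Phi(I)&=\EX_{S\subseteq I}\log N(I,S),\\
c(I,i)&=\EX_{S\subseteq I-i}\log\frac{N(I,S)}{N(I-i,S)},\\
\lambda(I,i)&=\EX_{S\subseteq I-i}\log\frac{N(I,S)}{N(I,S+i)},
\end{align*}
where $i\in I$. Note that $\Phi\ge0$ and $\Phi(\emptyset)=0$. We need two
lemmas.

\begin{lemma}\label{lem:balance}
For every $i\in I$,
\begin{equation*}
\Phi(I)-\Phi(I-i)=c(I,i)-\tfrac12\lambda(I,i).
\end{equation*}
\end{lemma}

\begin{proof}
A uniform subset of $I$ contains $i$ with probability $1/2$, independently of
its other elements. Hence
\begin{align*}
\Phi(I)&=\tfrac12\EX_{S\subseteq I-i}\big[\log N(I,S)+\log N(I,S+i)\big]\\
&=\EX_{S\subseteq I-i}\log N(I,S)-\tfrac12\lambda(I,i).
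\end{align*}
Subtracting $\Phi(I-i)$ gives the identity.
\end{proof}

\begin{lemma}\label{lem:creation}
We have $0\le c(I,i)\le\log2$ and
\begin{equation*}
\sum_{i\in I}c(I,i)\le4D\log2 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $S\subseteq I$. For $i\in I\setminus S$, let $m_i$ be the number of pairs in
$V(I,S)$ that differ only in coordinate $i$. The set $V(I-i,S)$ is the
projection of $V(I,S)$ that deletes this coordinate. Thus
$N(I-i,S)=N(I,S)-m_i$ and $m_i\le N(I,S)/2$, which proves the first claim.

By convexity, $-\log(1-u)\le2u\log2$ for $u\in[0,1/2]$. Together with
Lemma~\ref{lem:oig}, this gives
\begin{equation*}
\sum_{i\in I\setminus S}\log\frac{N(I,S)}{N(I-i,S)}
\le\frac{2\log2}{N(I,S)}\sum_{i\in I\setminus S}m_i\le2D\log2 .
\end{equation*}
Sum this inequality over the $2^{|I|}$ sets $S$ and divide by $2^{|I|-1}$. The
left side becomes $\sum_{i\in I}c(I,i)$.
\end{proof}

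Now we prove the theorem.

\begin{proof}
Let $\pi$ be a uniform permutation of $[n]$, independent of $X^n$. By
exchangeability, $X^n$ has the same law as $(X_{\pi(t)})_{t\le n}$. It is
therefore enough to prove the bounds for $x_\pi=(x_{\pi(t)})_{t\le n}$, where
the list $x^n$ is fixed. Fix $h$ as above, and put
$I_t=\{\pi(1),\dots,\pi(t)\}$, $c_t=c(I_t,\pi(t))$ and
$\lambda_t=\lambda(I_t,\pi(t))$.

\noindent\textbf{(Pathwise bound)} In round $t$, the probability that
\eqref{eq:q} assigns to the label of $h$ is
\begin{equation*}
\EX_{S\subseteq I_{t-1}}\frac{N(I_t,S+\pi(t))}{N(I_t,S)} .
\end{equation*}
By Jensen's inequality, this is at least $e^{-\lambda_t}$. Summing
Lemma~\ref{lem:balance} over $t$, we get
\begin{equation}\label{eq:path}
\Lambda(h;x_\pi)\le\sum_{t=1}^n\lambda_t
=2\sum_{t=1}^nc_t-2\Phi([n])\le2\sum_{t=1}^nc_t .
\end{equation}

\noindent\textbf{(Expectation)} Let $\mathcal G_t$ be the $\sigma$-algebra
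generated by $\pi(t+1),\dots,\pi(n)$. It determines $I_t$ and
$c_{t+1},\dots,c_n$, and given $\mathcal G_t$, the index $\pi(t)$ is uniform on
$I_t$. With $\alpha_t=\min\{1,4D/t\}$, Lemma~\ref{lem:creation} gives
\begin{equation*}
\EX[c_t|\mathcal G_t]\le\alpha_t\log2 .
\end{equation*}
Also,
\begin{equation*}
\sum_{t=1}^n\alpha_t\le D+4D\sum_{t=D+1}^n\frac1t\le4L_n .
\end{equation*}
Therefore
\begin{equation}\label{eq:sums}
\frac12\sum_{t=1}^n\EX\lambda_t\le\sum_{t=1}^n\EX c_t\le(4\log2)L_n ,
\end{equation}
and $\EX\Lambda(h;x_\pi)\le(8\log2)L_n\le6L_n$.

\noindent\textbf{(Exponential moment)} For $0\le c\le\log2$, convexity gives
$e^c\le1+c/\log2$. Thus
$\EX[e^{c_t}|\mathcal G_t]\le1+\alpha_t\le e^{\alpha_t}$. Conditioning on
$\mathcal G_1,\mathcal G_2,\dots,\mathcal G_n$ in this order and using
\eqref{eq:path}, we obtain
\begin{equation*}
\EX e^{\Lambda(h;x_\pi)/2}\le\EX\prod_{t=1}^ne^{c_t}\le e^{4L_n}.
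\end{equation*}

\noindent\textbf{(All hypotheses)} The code length depends on $h$ only through
its trace on the fixed list, and there are at most $e^{L_n}$ such traces.
Bounding the maximum by the sum gives
$\EX e^{\Lambda^*(x_\pi)/2}\le e^{5L_n}$, which is \eqref{eq:mgf}. The last two
claims follow from the inequalities of Jensen and Markov.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}
\begin{proof}
\textbf{(a)} Let $A$ predict $q(1|\cdot)$. For $w=(P_X,h)$, the optimal risk is
zero, so $\sum_{t<n}e_t(A,w)=\EX\Lambda(h;X^n)\le6L_n$. The first inequality of
part (a) follows from \eqref{eq:bayes}. By \eqref{eq:chain}, it also implies
$\cR_n(\cH)\ge n\iota_n$ for every prior. The lower bound now follows from
Theorem~\ref{thm:fixed}(a).

\noindent\textbf{(b)} Each term of the sum is less than $\iota_t/(KD)$, and
$\sum_{t=1}^n\iota_t\le\sum_{t=0}^{n-1}\iota_t\le6L_n$.

\noindent\textbf{(c)} If $\cH$ is finite, the Bayes predictor for the uniform
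prior on $\cH$ has total loss at most $\log|\cH|$.

Suppose that $\cH$ is infinite, and let $m=\lfloor\sqrt n\rfloor$. Any $m+1$
distinct hypotheses are separated by at most $m$ inputs, as can be seen by
repeatedly adding an input that separates two of them not yet separated. Let
$P_X$ be uniform on such inputs, and let the target be uniform on these
hypotheses. The probability that $X^n$ misses one of the inputs is at most
$me^{-n/m}\le me^{-m}\le1/2$. By \eqref{eq:bayes} and \eqref{eq:chain},
\begin{equation*}
\cR_n(\cH)\ge H(Y^n|X^n)\ge\tfrac12\log(m+1)\ge\tfrac14\log n .
\end{equation*}
When the VC-dimension is finite, part (a) gives the matching upper bound.

Otherwise, take $P_X$ uniform on $2n$ shattered inputs, with a uniformly random
labeling. For $t<n$, the test input is new with probability at least $1/2$, so
$\cR_n(\cH)\ge(n/2)\log2$. Always predicting $1/2$ gives
$\cR_n(\cH)\le n\log2$.
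\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}
\begin{proof}
We use arithmetic decoding. Given the inputs, assign the interval $[0,1)$ to
the empty label sequence. Split the interval of $y^{t-1}$ into two half-open
intervals, in the proportions $q(0|z^{t-1},x_t)$ and $q(1|z^{t-1},x_t)$, and
assign them to the two extensions of $y^{t-1}$. The intervals at depth $t$
partition $[0,1)$ and depend only on $x^t$. The interval of $y^t$ has length
$Q(y^t\|x^t)$.

Let $M=\lceil(en/D)^{10D}\delta^{-2}\rceil$. For $j=0,\dots,M-1$, let
$g_j(x^t)$ be the last label of the sequence $y^t$ whose interval contains
$j/M$. This is a causal expert. By Theorem~\ref{thm:main}, with probability at
least $1-\delta$, the interval of every sequence in $\cH|_{X^n}$ has length at
least $1/M$. Such an interval contains a point $j/M$. Since the intervals are
nested, $g_j$ reproduces the whole sequence.
\end{proof}

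\subsection{Proof of Theorem \ref{thm:log}}
\begin{proof}
Let $Q$ and $\Lambda$ refer to the class $\{h_f:f\in\cF\}$, and write
$\tilde x_t=(x_t,u_t)$. Define
\begin{equation*}
\bar Q(y^t\|x^t)=\int_{(0,1)^t}Q(y^t\|\tilde x^t)\,du^t .
\end{equation*}
Summing over $y_t$ gives $\bar Q(y^{t-1}\|x^{t-1})$, whatever $x_t$ is. Hence
the ratios of consecutive terms define an algorithm $A$, whose total loss is
$-\log\bar Q(y^n\|x^n)$. After a history of probability zero, let it predict
$1/2$.

As before, it is enough to consider a fixed list $z^n$ in a uniformly random
order $\pi$. Fix $f\in\cF$ with finite total loss on this list. The set
\begin{equation*}
B_i=\{u\in(0,1):h_f(x_i,u)=y_i\}
\end{equation*}
is an interval of length $e^{-\ell(f(x_i),y_i)}$. Let the $U_i$ be uniform on
the $B_i$, independent of each other and of $\pi$, and put
$\tilde X_i=(x_i,U_i)$. Restricting the integral to these intervals gives
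\begin{equation*}
\bar Q(y_\pi\|x_\pi)\ge
e^{-\sum_i\ell(f(x_i),y_i)}\,\EX_Ue^{-\Lambda(h_f;\tilde X_\pi)} .
\end{equation*}
By Jensen's inequality,
\begin{equation*}
-\log\bar Q(y_\pi\|x_\pi)\le\sum_{i=1}^n\ell(f(x_i),y_i)
+\EX_U\Lambda(h_f;\tilde X_\pi).
\end{equation*}
The sequence $\tilde X_\pi$ is exchangeable, so the last term has mean at most
$6L_n$ by Theorem~\ref{thm:main}. Averaging over $\pi$ and taking the infimum
over $f$ proves the first claim.

If the data are i.i.d.\ from $w$ with regression function in $\cF$, this
function has the optimal risk. Hence $\sum_{t<n}e_t(A,w)\le6L_n$, and
\eqref{eq:bayes} gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adv}}
\begin{proof}
\textbf{(a)} Predict according to the causal assignment
\begin{equation*}
\sum_{b^n\in\{0,1\}^n}Q(b^n\|x^n)\int_{[0,1]^2}
\prod_{t=1}^n\theta_{b_t}^{y_t}(1-\theta_{b_t})^{1-y_t}\,d\theta .
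\end{equation*}
Summing over $y_n$ and then over $b_n$ shows that these assignments are
consistent in $n$. For $0\le k\le m\le n$,
\begin{align*}
\int_0^1\theta^k(1-\theta)^{m-k}d\theta&=\frac1{(m+1)\binom mk}\\
&\ge\frac{\max_\theta\theta^k(1-\theta)^{m-k}}{n+1}.
\end{align*}
For a given $h$, keep only the term $b_t=h(x_t)$ of the sum, and apply this
inequality to $\theta_0$ and $\theta_1$. It follows that
$\Reg(x^n)\le\Lambda^*(x^n)+2\log(n+1)$, and Theorem~\ref{thm:main} applies.

\noindent\textbf{(b)} We use exponential weights \cite{CBL} over a continuum of
experts. Let $q$ and $\Lambda$ refer to $\{h_f:f\in\cF\}$. Generate a sequence
$\omega=(U_t,B_t)_{t\ge1}$ as follows. Draw $U_t$ uniformly from $(0,1)$,
independently of the past, and draw $B_t$ from
$q(\cdot|\xi_{t-1},(x_t,U_t))$, where $\xi_{t-1}=((x_s,U_s),B_s)_{s<t}$.
Define
\begin{align*}
g_t(\omega)&=\int_0^1q(1|\xi_{t-1},(x_t,u))\,du,\\
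M_t(\omega)&=\exp\Big(-\eta\sum_{s\le t}\ell(g_s(\omega),y_s)\Big).
\end{align*}
The algorithm predicts
$\hat y_t=\EX_\omega[g_tM_{t-1}]/\EX_\omega[M_{t-1}]$, which depends only on
$x^t$ and $y^{t-1}$. By concavity,
$e^{-\eta\ell(\hat y_t,y_t)}\ge\EX_\omega M_t/\EX_\omega M_{t-1}$. Hence
\begin{equation}\label{eq:ew}
\sum_{t=1}^n\ell(\hat y_t,y_t)\le-\frac1\eta\log\EX_\omega M_n .
\end{equation}

Fix $f\in\cF$ and write $\Lambda_f=\Lambda(h_f;(x_t,U_t)_{t\le n})$. Given
$U^n$, the event that $B_t=h_f(x_t,U_t)$ for all $t\le n$ has probability
$e^{-\Lambda_f}$. Let $\xi^f_{t-1}$ and $g_t^f$ be the values of $\xi_{t-1}$
and $g_t$ for this choice of the bits. They depend on $U^n$ only through
$U^{t-1}$. Restrict the expectation in \eqref{eq:ew} to this event and apply
Jensen's inequality. This gives
\begin{equation}\label{eq:restrict}
\sum_{t=1}^n\ell(\hat y_t,y_t)\le\frac1\eta\EX_U\Lambda_f
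+\EX_U\sum_{t=1}^n\ell(g_t^f,y_t).
\end{equation}
Let $r_t(u)=q(h_f(x_t,u)|\xi^f_{t-1},(x_t,u))$. Since
$f(x_t)=\int_0^1h_f(x_t,u)\,du$, we have
\begin{equation*}
|g_t^f-f(x_t)|\le\int_0^1(1-r_t(u))\,du\le\int_0^1\log\frac1{r_t(u)}\,du .
\end{equation*}
The right side is the conditional mean of the $t$-th term of $\Lambda_f$ given
$U^{t-1}$. Thus $\EX_U\sum_t|g_t^f-f(x_t)|\le\EX_U\Lambda_f$. Together with
\eqref{eq:restrict} and the Lipschitz condition, this shows that
\begin{equation*}
\Reg(x^n)\le(G+1/\eta)\,\Gamma(x^n),
\end{equation*}
where $\Gamma(x^n)=\EX_U\Lambda^*((x_t,U_t)_{t\le n})$. The pairs $(X_t,U_t)$
are exchangeable. By \eqref{eq:mgf} and Jensen's inequality,
$\EX e^{\Gamma(X^n)/2}\le e^{5L_n}$. The bounds in expectation and in
probability follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cmi}}
The proof couples the outputs on neighboring samples through random priorities,
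as in min-wise hashing \cite{Broder}. It then bounds the information one row at
a time, as is done for stable compression schemes in \cite{HDMR}.

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:main}, with i.i.d.\
inputs, $c_t=c([t],t)$ and $\lambda_t=\lambda([t],t)$. Inequality
\eqref{eq:sums} holds for these variables.

For $S\subseteq I$, let $\cC(I,S)$ contain the first hypothesis with each trace
in $V(I,S)$. Then $|\cC(I,S)|=N(I,S)$. A hypothesis that is the first with its
trace on $I-i$ is also the first with its trace on $I$. Thus, for
$i\in I\setminus S$,
\begin{equation}\label{eq:nested}
\cC(I-i,S)\subseteq\cC(I,S)\supseteq\cC(I,S+i).
\end{equation}

Let $R$ consist of a uniform set $S\subseteq[t]$ and of i.i.d.\ uniform
priorities for the hypotheses, all independent of the data. For
$I\subseteq[t]$, let $F_I$ be the element of $\cC(I,S\cap I)$ with the smallest
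priority. Then $F_{[t]}$ has the law of $\hat h_t$ given the sample, and $F_I$
depends only on $R$ and on the examples indexed by $I$.

For nonempty finite sets $\cC'\subseteq\cC$, the elements of smallest priority
differ with probability $1-|\cC'|/|\cC|\le\log(|\cC|/|\cC'|)$. Apply this to
\eqref{eq:nested} with $I=[t]$, $i=t$ and the set $S-t$. The second inclusion
is needed only when $t\in S$. Therefore
\begin{equation}\label{eq:change}
\Pr(F_{[t]}\ne F_{[t-1]})\le\EX c_t+\tfrac12\EX\lambda_t .
\end{equation}
The learner can err on the last example only when $t\notin S$, and it then errs
with probability $1-N([t],S+t)/N([t],S)$. By symmetry of the examples,
$\EX\hat R_t\le\frac12\EX\lambda_t$. By \eqref{eq:sums}, the training errors
add up to at most $(4\log2)L_n\le3L_n$.

Now run the learner on the examples that $\sigma$ selects from $\tilde Z$. The
bits of $\sigma$ are independent of each other and of $(\tilde Z,R)$, so
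\begin{align*}
\CMI_t&\le I(F_{[t]};\sigma|\tilde Z,R)\\
&\le\sum_{i=1}^tI(F_{[t]};\sigma_i|\sigma_{-i},\tilde Z,R),
\end{align*}
where $\sigma_{-i}$ denotes all bits except $\sigma_i$. The $i$-th term equals
$\log2$ times the probability that the two values of $\sigma_i$ give different
outputs. In that event, one of the two outputs differs from $F_{[t]-i}$, which
does not depend on $\sigma_i$. By symmetry and \eqref{eq:change},
\begin{equation*}
\frac{\CMI_t}t\le2\log2\,\big(\EX c_t+\tfrac12\EX\lambda_t\big).
\end{equation*}
By \eqref{eq:sums}, the sum over $t\le n$ is at most $16(\log2)^2L_n\le8L_n$.
\end{proof}

\end{document}
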